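# A short proof of sufficient decrease for a low-memory BFGS trust-region step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apostolopoulou, Sotiropoulos and Pintelas showed that their low-memory BFGS trial step reduces the quadratic model by at least $\frac18\|g\|\min\{\Delta,\|g\|/\|B\|\}$ when the shift tolerance $\epsilon$ is small. We prove this theorem by one chain of four inequalities, which covers the standard and the hard case together. The proof needs no matrix inverse, no formula for the model reduction and no division by the definiteness of $B$. It holds in exact arithmetic for every symmetric $B$ and every $0<\epsilon\le\min\{1,\,2\max(\|B\|,\|g\|/\Delta)\}$, and any direction of nonpositive curvature may replace the eigenvector in the hard case. Under the same assumptions, keeping one more term improves $1/8$ to $7/32$.

**Keywords:** trust region; nearly exact method; L-BFGS method; sufficient decrease; negative curvature direction

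**AMS Subject Classification:** 90C30; 90C53; 65K05

## 1. Introduction

Trust-region algorithms minimize a smooth function by repeatedly solving, to some accuracy, the trust-region subproblem (TRS)

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^{T}d+\tfrac12 d^{T}Bd,\qquad \text{s.t. } \|d\|\le\Delta. \tag{1}$$

Here $g\neq0$ is the current gradient, $B$ is a symmetric approximation of the Hessian, and $\Delta>0$ is the radius. Their first-order convergence theory [2,5] asks that every trial step satisfy

$$\phi(0)-\phi(d)\ \ge\ c\,\|g\|\min\{\Delta,\ \|g\|/\|B\|\} \tag{2}$$

with a fixed $c>0$. Powell [5] obtained $c=1/2$ for the exact solution of (1).

The method of Moré and Sorensen [3] solves systems $(B+\lambda I)p=-g$ and, in the *hard case*, adds to $p$ a direction of negative curvature. Apostolopoulou, Sotiropoulos and Pintelas [1] adapted it to L-BFGS matrices with one or two stored pairs, for which these quantities have closed forms. Their main theorem [1, Theorem 5.2] states that the resulting step satisfies (2) with $c=1/8$. Its proof combines four separate estimates, according to the definiteness of $B$ and the point at which the algorithm stops.

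Two earlier analyses are close to that proof. Nocedal and Yuan [4] proved (2) for $d=p$, using the same upper bound on $\lambda$. Shultz, Schnabel and Byrd [7] treated steps $p+v$, where $v$ has negative curvature and its sign is chosen so that $p^Tv\ge0$. These arguments expand the model reduction and then bound $g^T(B+\lambda I)^{-1}g$ from below.

Our purpose is to do without both the cases and this computation. We use only that a concave function lies below its tangents and that a convex function is smallest at a stationary point. The step is then compared with a single multiple of $-g$. The bound on $\lambda$ is taken from [4], and the role of the sign of $v$ from [3,7]. Comparison with a gradient step on a regularized model is a familiar device in regularization methods; see, for example, [6, Proposition 1]. Our contribution is to join these ideas into one argument for every exit of the algorithm of [1]. No result of the cited papers is needed in the proof.

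Section 2 contains the chain of inequalities, and Section 3 applies it to the algorithm. Section 4, which the proof does not need, examines the constant and the assumptions. Section 5 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $B$. The relation $A\ge0$ means that $A$ is positive semidefinite. The index of the outer iteration is omitted. We set

$$K=\max\{\|B\|,\ \|g\|/\Delta\},$$

and read $\|g\|/\|B\|$ as $+\infty$ if $B=0$. Since $\phi(0)=0$, inequality (2) says exactly that $\phi(d)\le-c\|g\|^2/K$.

## 2. The subproblem

We consider steps $d=p+v$ for which there is a scalar $\lambda$ with

$$\lambda\ge0,\qquad B+\lambda I\ge0,\qquad (B+\lambda I)p=-g, \tag{3}$$

$$v^TBv\le0,\qquad p^Tv\ge0. \tag{4}$$

The choice $v=0$ is allowed, and corresponds to the standard case.

**Lemma 2.1.** *If (3) and (4) hold and $\lambda\le3K$, then $\phi(p+v)\le-\|g\|^2/(8K)$.*

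*Proof.* Let $\psi(x)=\phi(x)+\frac\lambda2\|x\|^2$ and $w=-g/(4K)$. Then

$$\phi(p+v)\ \le\ \phi(p)\ \le\ \psi(p)\ \le\ \psi(w)\ \le\ g^Tw+2K\|w\|^2=-\frac{\|g\|^2}{8K}. \tag{5}$$

The first inequality holds because $t\mapsto\phi(p+tv)$ is concave and has slope $(g+Bp)^Tv=-\lambda p^Tv\le0$ at $t=0$. The second holds because $\lambda\ge0$. The third holds because $\psi$ is convex and $\nabla\psi(p)=0$. The fourth holds because $\|B+\lambda I\|\le4K$. ∎

## 3. The trial step algorithm

We restate Algorithm 1 of [1], writing $p(\lambda)$ for the solution of $(B+\lambda I)p=-g$. The closed forms in [1] serve to evaluate the eigenvalues, an eigenvector and $p(\lambda)$ cheaply. How these are evaluated does not matter here, so $B$ may be any symmetric matrix. Arithmetic is assumed exact.

**Algorithm 1** (trial step of [1], with a small tolerance $\epsilon>0$).

*Step 1.* Put $\lambda_L=\max\{0,\epsilon-\lambda_1\}$ and $\lambda_U=\|B\|+(1+\epsilon)\|g\|/\Delta$.

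*Step 2.* If $\lambda_1>0$, put $\lambda=0$ and $p=p(0)$. Return $d=p$ if $\|p\|\le\Delta$, and otherwise go to Step 4.

*Step 3.* If $\lambda_1\le0$, put $\lambda=\epsilon-\lambda_1$ and $p=p(\lambda)$.

- (a) If $\|p\|>\Delta$, go to Step 4.
- (b) If $\|p\|=\Delta$, return $d=p$.
- (c) If $\|p\|<\Delta$, take a unit eigenvector $u$ for $\lambda_1$ and return $d=p+\tau u$, where

$$\tau=\frac{\Delta^2-\|p\|^2}{p^Tu+\operatorname{sgn}(p^Tu)\sqrt{(p^Tu)^2+\Delta^2-\|p\|^2}},\qquad \operatorname{sgn}(0)=1. \tag{6}$$

*Step 4.* Obtain $\lambda\in[\lambda_L,\lambda_U]$ by a safeguarded Newton step, and put $p=p(\lambda)$.

*Step 5.* Return $d=p$ if $\|p\|\le\Delta$. Otherwise shrink $[\lambda_L,\lambda_U]$ and go to Step 4.

The next statement contains Theorem 5.2 of [1]. The requirement written there as $\epsilon\to0^+$ is made explicit, and the uniform bound on $\|B\|$ assumed there is not needed.

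**Theorem 3.1.** *Let $B$ be symmetric and let $0<\epsilon\le\min\{1,2K\}$. Every step $d$ returned by Algorithm 1 satisfies*

$$\phi(0)-\phi(d)\ \ge\ \tfrac18\,\|g\|\min\{\Delta,\ \|g\|/\|B\|\}. \tag{7}$$

*The same is true if Step 3(c) uses any unit vector $u$ with $u^TBu\le0$.*

*Proof.* Every $\lambda$ used by the algorithm satisfies (3), and is at most

$$\max\{\|B\|+\epsilon,\ \|B\|+(1+\epsilon)\|g\|/\Delta\}\le3K.$$

The returned step is $p+v$, with $v=0$ except in Step 3(c), where $v=\tau u$. There $u^TBu\le0$, since for the eigenvector it equals $\lambda_1\le0$. Also $\tau\,p^Tu\ge0$ by (6). Hence (4) holds, and Lemma 2.1 gives (7). ∎

The proof never uses $\|d\|\le\Delta$. Thus (7) holds at every Newton iterate in Step 4, whichever rule is used to end the loop.

## 4. The constant and the assumptions

### 4.1 The constant

The second inequality in (5) discards the term $\frac\lambda2\|p\|^2$. Keeping it gives the best constant that conditions (3) and (4) allow.

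**Proposition 4.1.** *If (3) and (4) hold and $\lambda\le\kappa K$, then $d=p+v$ satisfies (2) with*

$$c=\frac{1+2\kappa}{2(1+\kappa)^2},$$

*and no larger constant follows from these hypotheses. In particular, under the assumptions of Theorem 3.1, the constant $1/8$ may be replaced by $7/32$.*

*Proof.* Put $L=K+\lambda\ge\|B+\lambda I\|$. As in (5), we have $\phi(d)\le\phi(p)$ and $\psi(p)\le\psi(-g/L)\le-\|g\|^2/(2L)$. Moreover, $\|g\|\le L\|p\|$ by (3). Therefore

$$-\phi(d)\ \ge\ -\psi(p)+\frac\lambda2\|p\|^2\ \ge\ \frac{\|g\|^2}{2}\,\frac{L+\lambda}{L^2}=\frac{\|g\|^2}{2K}\left(1-\frac{\lambda^2}{L^2}\right).$$

The bound follows from $\lambda/L\le\kappa/(1+\kappa)$. Equality holds for $B=I$, $\|g\|=\Delta=1$, $\lambda=\kappa$ and $v=0$. For the last assertion take $\kappa=3$. ∎

The optimality refers to all steps satisfying (3) and (4). We do not claim that Newton's iteration produces the extremal one.

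### 4.2 The tolerance

The restrictions on $\epsilon$ in Theorem 3.1 are already used in the proof in [1]. The estimate preceding inequality (36) there uses $1+\epsilon\le2$. The estimate preceding (39), which concerns Step 3(c), uses $\lambda_n-\lambda_1+\epsilon\le2\|B\|$, and this implies $\epsilon\le2K$.

We too need $\epsilon\le2K$ only in Step 3(c). At Steps 2 and 5 we have $\lambda\le\lambda_U\le3K$, and at Step 3(b) the relation $\Delta=\|p\|\le\|g\|/\epsilon$ forces $\epsilon\le K$. In Step 3(c) one may assume instead that the initial interval $[\lambda_L,\lambda_U]$ is nonempty, since then $\lambda=\lambda_L\le3K$.

Some restriction of this kind is necessary. Given $\epsilon\in(0,1]$, take $t=1/16$ and

$$n=2,\qquad \Delta=1,\qquad g=t\epsilon\,e_2,\qquad B=-t^2\epsilon I,$$

where $e_1,e_2$ are the coordinate vectors. This $B$ is the matrix of [1] for the single pair $s=e_1$, $y=-t^2\epsilon e_1$. Step 3(c) is reached with $p=-te_2$. With $u=e_1$, as prescribed in [1], the reduction is $\frac32t^2\epsilon=\frac3{32}t\epsilon$. The right-hand side of (7) is $\frac18t\epsilon$, which is larger.

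If the outer algorithm keeps $\Delta\le\Delta_{\max}$ and stops once $\|g\|\le\mathrm{tol}$, a single $\epsilon\le\min\{1,2\,\mathrm{tol}/\Delta_{\max}\}$ is admissible at all iterations.

### 4.3 Indefinite matrices and the hard case

When $B$ is not positive definite, the proof in [1] uses $d^TBd\le0$. This can fail for indefinite matrices. The pairs $(e_2,e_2)$ and $(e_1,-e_1)$ produce $B=\operatorname{diag}(-1,1)$, and for $g=4e_2$, $\Delta=1$ and $\epsilon\le1$ the step is a nonzero multiple of $e_2$. That proof also uses $u^Tg=0$ in Step 3(c), which the test $\|p\|<\Delta$ does not imply when $\epsilon>0$. Lemma 2.1 requires neither property.

Finally, when $\lambda_1<0$ is a simple eigenvalue, the vector $u$ may be computed in [1] by one step of inverse iteration. It is then only an approximate eigenvector:

$$u=z/\|z\|,\qquad Az=e,\qquad A=B+(\epsilon-\lambda_1)I,\qquad \|e\|=1.$$

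Let $q$ be a unit eigenvector for $\lambda_1$, and suppose that $\gamma=|q^Te|>0$. Then $\|z\|\ge|q^Tz|=\gamma/\epsilon$, so

$$u^TBu\ \le\ \|Au\|+\lambda_1=\frac1{\|z\|}+\lambda_1\ \le\ \frac\epsilon\gamma+\lambda_1 .$$

Theorem 3.1 therefore covers this computed direction as soon as, in addition, $\epsilon\le\gamma|\lambda_1|$.

## 5. Conclusions

The sufficient decrease theorem of [1] reduces to the chain (5). The correction in the hard case cannot increase the model, the shifted step minimizes the regularized model, and the test vector $-g/(4K)$ already achieves the required decrease. For $0<\epsilon\le\min\{1,2K\}$, the argument applies to every symmetric $B$, and hence to L-BFGS matrices with any number of stored pairs.
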